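# Approximating Lower- and Upper-Bounded Connected Facility Location with One-Sided Violation and Arbitrary Core Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In connected lower- and upper-bounded facility location, the load of each open facility must lie between its lower bound and its capacity. The open facilities must also be joined by a tree that costs $M$ per unit length. Friggstad, Rezapour and Salavatipour gave a constant approximation for metric instances that violates both bounds by constant factors, provided all capacities equal $U$ and $M=O(U)$.

We remove both provisos. For arbitrary bounds and every $M\ge1$, we give $\mathrm{poly}(1/\varepsilon)$-approximations that satisfy either chosen family of bounds exactly and relax the other by a factor $1+\varepsilon$, up to rounding to integers. For a uniform capacity $U$, arbitrary lower bounds and $M=\Omega(U)$, we give a constant approximation with no violation.

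**Keywords and phrases** Facility Location; Connectivity; Approximation Algorithm; LP Rounding

## 1 Introduction

An instance of *lower- and upper-bounded facility location* (**LUFL**) consists of a complete graph $(V,E)$ with nonnegative integer metric lengths $c$, facilities $F\subseteq V$ and clients $D\subseteq V$. Facility $i$ has an opening cost $\mu_i$, a lower bound $L_i$ and a capacity $U_i$, all nonnegative integers. We must choose $I\subseteq F$ and $\sigma:D\to I$ with
$$L_i\le|\sigma^{-1}(i)|\le U_i\qquad\forall i\in I,\tag{1}$$
minimizing $\sum_{i\in I}\mu_i+\sum_{j\in D}c_{\sigma(j)j}$.

In the *connected* problem (**C-LUFL**) we also buy a Steiner tree $T$ containing $I$ at cost $M\,c(T)$, where $M\ge1$ is part of the input. We measure violation as in [11].

▶ **Definition 1.** Let OPT be the least cost of a solution obeying (1). A $(\gamma,\alpha,\beta)$-approximation is a polynomial-time algorithm that, on every feasible instance, returns a solution of cost at most $\gamma\cdot\mathrm{OPT}$ in which each open facility $i$ has load between $\lfloor L_i/\alpha\rfloor$ and $\lceil\beta U_i\rceil$.

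**Related Work.** Constant approximations are known when only one kind of bound is present. For capacitated facility location (**CFL**) they come from local search [6] and from LP rounding [3]. For lower bounds, the bicriteria algorithms of [13, 15] were followed by true approximations for uniform bounds [19, 2] and for general bounds [16].

Friggstad, Rezapour and Salavatipour [11] obtained an $(O(1),O(1),O(1))$-approximation for LUFL with a uniform capacity $U$, and extended it to C-LUFL with $M=O(U)$. They left two cases open: $M=\omega(U)$, and bounds that are non-uniform on both sides.

For LUFL, Grover, Gupta and Dabas [12] obtained $(O(1),1,5/2)$ when both bounds are uniform. The same authors [14] obtained $(O(1),1,2)$ when one bound is uniform, and $(O(1/\varepsilon),1,1+\varepsilon)$ if in addition $U_i\ge2L_i$ for all $i$. Dabas and Gupta [9] gave a true constant approximation for connected CFL with $M=1$.

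**Our Results and Techniques.** Our first theorem settles both open cases of [11] simultaneously, with a small violation on one side only.

▶ **Theorem 2.** *Let $0<\varepsilon\le1$. C-LUFL with arbitrary lower bounds, capacities and $M\ge1$ has*

*(i) an $(O(\varepsilon^{-6}),\,1+\varepsilon,\,1)$-approximation, and*

*(ii) an $(O(\varepsilon^{-12}),\,1,\,1+\varepsilon)$-approximation.*

*For LUFL the ratios improve to $O(\varepsilon^{-5})$ and $O(\varepsilon^{-10})$.*

In particular, connected CFL and connected lower-bounded facility location have true constant approximations for non-uniform bounds and every $M$. Our second theorem shows that the large-$M$ case left open in [11] needs no violation at all.

▶ **Theorem 3.** *C-LUFL with a uniform capacity $U$ and arbitrary lower bounds has an $(O(1+U/M),1,1)$-approximation. This is a true constant approximation when $M=\Omega(U)$.*

When $M$ is large, many small facilities must share each branch of the tree, and different branches compete for the same facilities. We handle this in two ways. Lemma 13 rounds a cut relaxation while preserving several linear forms exactly, which leads to Theorems 3 and 2(i). A greedy partition of the small facilities into bundles leads to Theorem 2(ii).

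To handle the load bounds, we merge clusters at growing scales until each is small compared with the demand around it. One CFL instance then chooses a scale for every cluster. Reducing lower bounds to CFL is due to Svitkina [19]. Encoding geometrically priced alternatives by capacity increments is due to Li [16]; we apply it to a forest instead of a chain. A related bottom-up merging appears in [10].

## 2 Preliminaries and Starting Steps

Let $n=|D|$. We may assume $1\le L_i\le U_i\le n$. We may also assume $\mathrm{OPT}\ge1$, since a solution of cost zero serves clients only at co-located free facilities and can be found by knapsack dynamic programming.

We write $\mu(J),L(J),U(J)$ for sums over $J$. For $X\subseteq V$, let $d(X)=|D\cap X|$ and $N(X,\rho)=\{v:c(v,X)\le\rho\}$. Put $q=\lceil8/\varepsilon\rceil$.

Assignments may be fractional. By integrality of flows, a fractional assignment with loads in $[L_i/\alpha,\beta U_i]$ yields an integral one as in Definition 1 at no greater cost. A *partial* assignment assigns each client to an extent of at most 1. The next lemma is the Mendelsohn–Dulmage theorem [17], applied after cutting clients and capacities into equal pieces. The assignment it promises can be found by a flow computation.

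▶ **Lemma 4.** *Let $\ell_i\le u_i$. Suppose a partial assignment $x^1$ fully assigns a set of clients and has loads at most $u_i$, and a partial assignment $x^2$ has loads exactly $\ell_i$. Then some partial assignment $x\le x^1+x^2$ fully assigns the same set and has loads in $[\ell_i,u_i]$.*

### 2.1 Reduction Lemmas

The first lemma lets underloaded facilities borrow clients, in the spirit of the weak lower bounds of [4]. It is proved in Appendix A.

▶ **Lemma 5.** *Consider an assignment with loads $x_i$, a set $I'$ of open facilities, and $0<\theta\le1$. For each $i\in I'$ let numbers $g_{ij}\in[0,\theta]$ with $\sum_jg_{ij}=L_i$ be given. Put $x_i'=\max\{x_i,L_i\}$ for $i\in I'$ and $x_i'=x_i$ otherwise. At extra cost at most $\sum_{i\in I'}\sum_jc_{ij}g_{ij}$, we can close part of $I'$ and reassign so that each remaining facility has load in $[x_i'/(1+\theta),x_i']$.*

We now describe the clustering. Let $\lambda=10q$ and $\rho_k=\lambda^{k-1}/(n|F|)$. Let $K$ be the first level with $\rho_K\ge64q^4(\mu(F)+n\max_ec_e+1)$. The input is a set of facilities, called *items*, with sizes $0<s_i\le n$. Item $i$ is *born* at the first level $k\ge0$ with $d(N(i,\rho_k/2))\ge s_i$.

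**Algorithm 1: Clustering by scales.** For $k=0,\dots,K$:

**Step 1:** The *candidates* are the live nodes of level $k-1$ and the singletons of the items born at level $k$, each with its size.

**Step 2:** Every candidate $Y$ with $d(N(Y,\rho_{k+1}))>q\,s(Y)$ gives a *dead* node of level $k$ with the same set and size.

**Step 3:** Join two remaining candidates if their distance is at most $\rho_k$. The union $X$ of each component is a *live* node of level $k$, and the candidates in it are its *parts*. Its *region* is $R(X)=N(X,\rho_k/2)$ and its size is $s(X)=d(R(X))$.

Each live node below level $K$ is a child of the node containing it on the next level. This defines a forest of polynomial size in which all dead nodes are roots. A node $X$ of level $k$ has *weight* $w(X)=s(X)\rho_{k+1}$. The nodes of level 0 have total weight at most 1. The next lemma is also proved in Appendix A.

▶ **Lemma 6.** *Let $X$ be a node of level $k$.*

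*(i) If $X$ is live, then $R(X)$ has diameter at most $\rho_{k+1}$, and every part $Y$ satisfies $s(Y)\le s(X)\le d(N(X,2\rho_k))\le q\,s(Y)$. Distinct live nodes of level $k$ are more than $\rho_k$ apart, so their regions are disjoint.*

*(ii) If $X$ is dead, it has diameter at most $\rho_k$, and each $i\in X$ satisfies $s_i\le s(X)$ and $d(N(i,2\rho_{k+1}))>q\,s(X)$.*

*(iii) The children of $X$ have total size at most $s(X)$, and its proper descendants have total weight at most $w(X)$. Each child $Y$ satisfies $w(X)\le q\lambda\,w(Y)$.*

Regions from different levels may overlap. We resolve this as follows.

▶ **Lemma 7.** *From a family $\mathcal A$ of pairwise disjoint live nodes we can select $\mathcal A'\subseteq\mathcal A$ with pairwise disjoint regions, such that all rejected nodes have dead roots and the set $\mathcal Z$ of these roots satisfies $w(\mathcal Z)\le2q\,w(\mathcal A')$.*

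**Proof.** Scan $\mathcal A$ by nonincreasing level, keeping a node if its region misses all kept regions. Suppose $X'$ is rejected because of a kept node $X$ of level $k$. Then $c(X,X')\le\rho_k$. By Lemma 6(i), a live node of level $k$ containing $X'$ would equal $X$, contrary to disjointness. So the root $Z$ of $X'$ is dead and has level $l\le k$. Charge $Z$ to $X$.

The region of the child of $Z$ contains $X'$, has diameter at most $\rho_k$, and holds $s(Z)$ clients. It therefore lies in $N(X,2\rho_k)$. For fixed $l$ these regions are disjoint. Hence the weight charged to $X$ is at most $q\,s(X)\sum_{l\le k}\rho_{l+1}\le2q\,w(X)$. ◀

## 3 Approximation Algorithms for LUFL

### 3.1 Exact upper bounds

We reduce LUFL to CFL. For use in Section 4, the reduction leaves a set $F_0$ of facilities untouched and ignores their lower bounds.

▶ **Lemma 8.** *Given a partition $F=F_0\cup F_1$, we can construct a CFL instance with clients $D$, whose facilities are $F_0$ and some virtual facilities, with the following properties.*

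*(a) An LUFL solution of cost at most $\Phi$, where $\Phi\ge1$, gives a CFL solution of cost $O(q^4)\Phi$.*

*(b) From a CFL solution of cost $\Phi$ we can compute a solution over $F$ of cost $O(q)\Phi$. It respects all capacities and gives each open $i\in F_1$ load at least $(1-3/q)L_i$.*

*Neither transformation opens new facilities of $F_0$.*

**Proof.** Run Algorithm 1 on $F_1$ with $s_i=L_i/2$. For every node $X$ and all $x_j\in[0,1]$,
$$\sum_jx_j\max_{i\in X}c_{ij}\le(1+2\lambda)\sum_jx_j\,c(j,X)+w(X).\tag{2}$$
To see this for a live $X$ of level $k$, note that its diameter is at most $\lambda\rho_k$, and only $s(X)$ clients lie within $\rho_k/2$ of it. A dead node is a singleton or has the same set as its live child.

An *offer* is a pair $(X,\pi)$ of a node and a price. Every node has the offer $(X,w(X))$, and these offers inherit the forest structure. Above each dead node $X$ we add the chain $(X,2w(X)),(X,4w(X)),\dots$, until the price is at least $\mu(F)$.

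A set $J\subseteq X$ is *admissible* for $(X,\pi)$ if $\mu(J)\le\pi$ and, when $X$ is live, $L(J)\le(1+1/q)s(X)$. Let $\Upsilon(o)$ be the largest $U(J)$ over the sets admissible for offer $o$. It is computable by dynamic programming over $(L(J),U(J))$.

By Lemma 6(iii), a union of admissible sets of the children is admissible for the parent. So we may create a virtual facility for $o=(X,\pi)$ at a point of $X$, with cost $\pi$ and capacity
$$\Upsilon(o)-\sum_{o'\text{ child of }o}\Upsilon(o')\ \ge0.$$
The subtree of $o$ has total capacity $\Upsilon(o)$ and total cost at most $2\pi$.

*(a)* Let $I$ be the open set. Let $\phi(X)$ be the opening cost of $I\cap X$ plus the connection cost of the clients it serves. Call $(X,\pi)$ *paid* if $\pi\le2q^2\lambda^2\phi(X)$, or if $X$ has level 0 and $\pi=w(X)$. The maximal paid offers have disjoint sets, so their total price is $O(q^4)\Phi$.

These offers cover $I\cap F_1$. This is clear for items born at level 0. If $i\in I$ is born at level $k\ge1$, at least $s_i$ of its clients travel farther than $\rho_{k-1}/2$. The first node $X$ containing $i$ then has $w(X)\le qs_i\rho_{k+1}\le2q\lambda^2\phi(X)$.

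Next, $I\cap X$ is admissible for each maximal paid offer $(X,\pi)$. This is immediate at the top of a dead chain. In every other case $\phi(X)\le\pi/(2q\lambda)$, either because the parent is unpaid and has price at most $q\lambda\pi$, or by the choice of $K$. Thus $\mu(I\cap X)\le\pi$. For a live $X$ of level $k$ the bound reads $\phi(X)\le s(X)\rho_k/(2q)$. So $I\cap X$ serves at most $s(X)/q$ clients outside $R(X)$, which gives $L(I\cap X)\le(1+1/q)s(X)$.

Open the subtrees of the maximal paid offers, and send the clients of each $I\cap X$ to the corresponding subtree. By (2) the cost is $O(q^4)\Phi$.

*(b)* For each maximal open offer, open an admissible set attaining $\Upsilon$. This costs at most $\Phi$. Apply Lemma 7 to the live nodes of these offers.

Form *groups* as follows. Each kept node is a group with its opened set. All other opened sets are grouped by their dead roots. Write $J_X$ for the facilities of group $X$. The groups have total weight $O(q)\Phi$.

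Regard group $X$ as one facility at distance $c(j,X)$ from $j$, with capacity $U(J_X)$. Give it lower bound $L(J_X)/(1+1/q)$ if it is live, and 0 otherwise. The CFL assignment respects these capacities. The lower bounds can be met from the disjoint regions at cost at most $w(X)$ each. Lemma 4 therefore gives an assignment of all clients, of cost $O(\Phi)$, that satisfies both.

In a live group, distribute the load so that each facility gets between $L_i/(1+1/q)$ and $U_i$. In a dead group, fill facilities to capacity one at a time and close the empty ones. By (2) the total cost is $O(q)\Phi$.

Each dead group $X$, of level $k$ say, has at most one partly filled facility $i$. Spread $g_{ij}$ uniformly over the clients in $N(i,2\rho_{k+1})$, with sum $L_i$. Lemma 6(ii) gives $g_{ij}\le2/q$ and $\sum_jc_{ij}g_{ij}\le4w(X)$. Apply Lemma 5 with $\theta=2/q$. All loads in $F_1$ are then at least $L_i/((1+1/q)(1+2/q))\ge(1-3/q)L_i$. ◀

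Taking $F_0=\emptyset$ and using a constant approximation for CFL [6] proves Theorem 2(i) for LUFL.

### 3.2 Exact lower bounds

**Algorithm 2: LUFL with exact lower bounds.**

**Step 1 (aggregation):** As in [13, 15], add to each $\mu_i$ the total distance to its $L_i$ nearest clients. The resulting CFL instance has optimum at most $2\,\mathrm{OPT}$. Solve it approximately. Apply Lemma 5 to all open facilities, with $\theta=1$ and $g_{ij}=1$ on those nearest clients. Round the assignment and close the empty facilities.

This gives a set $I_0$ with integer loads $b_v\ge\max\{1,\lfloor L_v/2\rfloor\}$. Hence
$$L_v\le3b_v,\qquad b_v\le U_v\qquad\forall v\in I_0.$$
Move every client to its facility and set $\mu_v=0$ on $I_0$. This changes the cost of any solution by $O(\mathrm{OPT})$. We work in the new instance from now on.

**Step 2 (covers):** Run Algorithm 1 on $I_0$ with sizes $b_v$. All items are born at level 0, and $b(X)\le s(X)$ for every node. A *cover* of a live node $X$ is a set $J\subseteq F\cap R(X)$ with
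$$\mu(J)\le w(X),\qquad(1+1/q)\,U(J)\ge b\big(X\cup(J\cap I_0)\big).$$
Let $\Lambda(X)$ be the least $L(J)$ over all covers, and let $\Lambda(X)=0$ for dead $X$. We compute it by dynamic programming over $L(J)$, $U(J)$ and $b((J\cap I_0)\setminus X)$.

Since $X$ covers itself, $\Lambda(X)\le3b(X)$. Since a union of covers of the children covers a live parent, $\Lambda(X)\le\sum_{Y\text{ child of }X}\Lambda(Y)$ at every positive level.

**Step 3 (choice of scales):** A *frontier* $\mathcal Q$ is a family of nodes partitioning $I_0$. It is *separated* if its live nodes have disjoint regions. Fix a point $v_X$ in each node. Let $\tau(\mathcal Q)$ be the least cost of sending $\Lambda(X)$ clients to $v_X$ for all $X\in\mathcal Q$, using no client twice, or $\infty$ if this is impossible.

Any frontier can be separated by applying Lemma 7 and replacing all nodes under each root in $\mathcal Z$ by that root. This multiplies $w$ by at most $2q+1$ and does not increase $\tau$. Compute a frontier by Lemma 10 below and separate it.

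**Step 4:** Turn this frontier into a solution by Lemma 11.

▶ **Lemma 9.** *Some frontier has $w(\mathcal Q)+\tau(\mathcal Q)=O(q^9)\mathrm{OPT}$.*

**Proof.** Fix an optimum of the new instance, with open set $I^*$. For a live node $X$ of level $k$, let $\psi(X)$ be $\mu(I^*\cap R(X))$ plus the connection cost of the clients in $R(X)$. Call $X$ *bad* if $\psi(X)>s(X)\rho_k/(64q^4)$. No node of level $K$ is bad.

We first show that a live node that is not bad has a cover inside $I^*$. For $t=0,\dots,4q^2$ let
$$N_t=N\big(X,\ \rho_k/4+t\rho_k/(16q^2)\big).$$
We have $d(N_0)\ge s(X)/q$, since $N_0$ contains the region of a child if $k\ge1$ and equals $R(X)$ if $k=0$. Choose $t\ge1$ with $d(N_t\setminus N_{t-1})\le s(X)/(4q^2)$, and put $J=I^*\cap N_t$.

A client of $N_{t-1}$ served outside $J$ travels at least $\rho_k/(16q^2)$, so there are at most $s(X)/(4q^2)$ such clients. Therefore
$$U(J)\ge d(N_t)-\frac{s(X)}{2q^2}\ge\Big(1-\frac1{2q}\Big)d(N_t)\ge\frac{b(X\cup(J\cap I_0))}{1+1/q}.$$
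Also $\mu(J)\le\psi(X)\le w(X)$, so $J$ is a cover.

Now take the maximal nodes among the nodes of level 0 and the parents of bad nodes. They form a frontier with no bad node. Choose a bad child of each member of positive level, and apply Lemma 7 to these children.

The kept children have disjoint regions, so their weight is $O(q^4\lambda)\mathrm{OPT}$. By Lemmas 7 and 6(iii), all chosen children have weight $O(q^6)\mathrm{OPT}$, and the frontier has weight $O(q^8)\mathrm{OPT}$. Separating it gives a frontier $\mathcal Q$ of weight $O(q^9)\mathrm{OPT}$.

The live nodes $X\in\mathcal Q$ have disjoint covers inside $I^*$, each serving at least $\Lambda(X)$ clients. Forwarding $\Lambda(X)\le3s(X)$ of these clients to $v_X$ costs at most $3w(X)$. This bounds $\tau(\mathcal Q)$. ◀

▶ **Lemma 10.** *The minimum of $w(\mathcal Q)+\tau(\mathcal Q)+1$ over all frontiers can be approximated within a constant factor.*

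**Proof.** Build the following CFL instance.

- Each node $X$ of level 0 has $\Lambda(X)$ unit demands at $v_X$.
- Each $v\in I_0$ is a free facility of capacity $b_v$, representing the clients at $v$.
- Each node $X$ of positive level is a facility at $v_X$ with cost $w(X)$ and capacity $\sum_{Y\text{ child of }X}\Lambda(Y)-\Lambda(X)$.

Let $\Lambda_0(X)\le3s(X)$ be the total demand in $X$. The node facilities in the subtree of $X$ have total capacity $\Lambda_0(X)-\Lambda(X)$ and total cost at most $2w(X)$. Moving $\Lambda_0(X)$ units within $X$ costs at most $3w(X)$. So each frontier gives a CFL solution of cost at most $5w(\mathcal Q)+\tau(\mathcal Q)$.

Conversely, take a CFL solution of cost $\Phi$. Let $\mathcal Q$ consist of the maximal nodes among the open nodes and the nodes of level 0. Then $w(\mathcal Q)\le\Phi+1$. For each $X\in\mathcal Q$, move all demands and node facilities of its subtree to $v_X$. This adds at most $6w(\mathcal Q)$ to the cost.

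Pair each used unit of node capacity at $v_X$ with a distinct demand there. At least $\Lambda(X)$ demands remain unpaired. Starting from an unpaired demand, alternately follow assignment edges and pairs until a free facility is reached. These paths are disjoint, and pairs have length zero. Shortcutting them gives $\tau(\mathcal Q)\le\Phi+6w(\mathcal Q)$.

A constant approximation for CFL [6] now proves the lemma. ◀

▶ **Lemma 11.** *From a separated frontier we can compute a fractional solution of cost $O(w(\mathcal Q)+\tau(\mathcal Q))$ with loads in $[L_i,(1+\varepsilon)U_i]$.*

**Proof.** For each live $X\in\mathcal Q$, open a cover $J_X$ attaining $\Lambda(X)$. Put $H_X=X\cup(J_X\cap I_0)\subseteq R(X)$. The clients of $H_X$ can be assigned to $J_X$ with loads at most $(1+1/q)U_i$, at cost at most $w(X)$. All lower bounds can be met at cost at most $\tau(\mathcal Q)+3w(\mathcal Q)$. Combine these two partial assignments by Lemma 4.

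Unassigned demand remains only at points $v\in I_0$ outside all sets $H_X$. Such a $v$ is not open and lies in a dead node of $\mathcal Q$, of level $k$ say. Put $r_v=2\rho_{k+1}$. Then $d(N(v,r_v))>qb_v$ and $\sum_vb_vr_v\le2w(\mathcal Q)$.

While some $v$ has unassigned demand of its own and $N(v,2r_v)$ holds at least $L_v$ unassigned units, open $v$. Give it all its own unassigned demand, and top it up to $L_v$ from that ball if needed. Its bounds hold, and the cost is at most $6b_vr_v$.

Call the demand that is still unassigned *guests*. For each $v$ with guests, $N(v,2r_v)$ contains fewer than $3b_v$ units of guests. So $N(v,r_v)$ contains more than $(q-3)b_v$ assigned units. Let every assigned unit host up to $\eta=3/(q-3)$ units of guests.

Process the points by nondecreasing $r_v$, placing the guests of $v$ with hosts in $N(v,r_v)$. Guests placed there earlier came from $N(v,2r_v)$. Together with those of $v$ they number fewer than $3b_v$, so there is room.

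Finally, send each guest to its host's facility. This adds at most $\sum_vb_vr_v$ plus $\eta$ times the previous connection cost. Loads only increase, and they end at most
$$(1+1/q)(1+\eta)U_i=\frac{q+1}{q-3}\,U_i\le(1+\varepsilon)U_i.\qquad◀$$

By Lemmas 9–11, Algorithm 2 returns a fractional solution of cost $O(q^{10})\mathrm{OPT}$ with loads in $[L_i,(1+\varepsilon)U_i]$. This proves Theorem 2(ii) for LUFL.

## 4 Approximation Algorithms for C-LUFL

Fix an optimum with open set $I^*$ and tree $T^*$. Guess a facility $r\in I^*$ and a number $\Gamma\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Delete the facilities with $\mu_i>\Gamma$ or $Mc_{ir}>\Gamma$. Any two remaining facilities are within distance $2\Gamma/M$.

The rooted rent-or-buy problem asks for a tree $T\ni r$ minimizing $Mc(T)+\sum_jc(j,T)$. It has a 4.55-approximation [20]. Let $T_0$ be its output and put $a(v)=c(v,T_0)$. Comparing with $T^*$ gives $Mc(T_0)+\sum_ja(j)\le5\Gamma$.

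*Linking* facility $i$ to $T_0$ costs $Ma(i)\le\Gamma$. Any partial assignment with connection cost $C$ and loads $x_i$ satisfies
$$\sum_ix_i\,a(i)\le\min\{C+5\Gamma,\ n\Gamma/M\}.\tag{3}$$

We also move load around a tour, as in [11].

▶ **Lemma 12.** *Suppose some facilities on a tree $T$ have loads $x_i\le t_i\le m$. At cost at most $3m\,c(T)$ we can redistribute their load so that each has load $0$ or $t_i$, apart from at most one exceptional facility whose load lies in between.*

**Proof.** Visit them along a path of length at most $2c(T)$. At $i$, pick up $x_i$, and then drop $t_i$ if at least that much is being carried. The carried amount does not grow at a filled facility, and it is below $t_i$ after an emptied facility $i$. Return the final remainder to the last emptied facility. ◀

### 4.1 Rounding a cut relaxation

For $F'\subseteq F$, the requirement that the open facilities of $F'$ be joined to $r$ is relaxed to
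$$z(\delta(S))\ge y_i\qquad\forall S\subseteq V\setminus\{r\},\ i\in S\cap F',\tag{4}$$
with $y\in[0,1]^{F'}$ and $z\ge0$. Write $c(z)=\sum_ec_ez_e$.

We use the arborescence packing theorem of [5], in the polynomial-time form of [18], on the bidirected graph. Given (4), it produces trees $T_h\ni r$ and weights $\omega_h\ge0$ summing to 1, such that $\sum_h\omega_hc(T_h)\le2c(z)$ and each $i\in F'$ lies in trees of total weight at least $y_i$.

▶ **Lemma 13.** *Let $(y,z)$ satisfy (4), let $t\in[0,M]^{F'}$, and put $\Phi=\Gamma+Mc(z)+\sum_it_iy_ia(i)$. Fix at most four linear forms in $y$, one of them $\sum_it_iy_i$. We can compute a tree $T\ni r$ with $Mc(T)=O(\Phi)$ and a vector $y'\in[0,1]^{F'}$ such that:*

*(i) $y'$ is supported on $T$ and has at most four fractional coordinates;*

*(ii) each form has the same value at $y'$ as at $y$;*

*(iii) the masses $(t_iy_i)$ can be transported to $(t_iy_i')$ at cost $O(\Phi)$.*

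**Proof.** Start with $T_0$ and a Steiner tree joining $r$ to all facilities with $y_i>1/2$. Since $2z$ is feasible for the Steiner cut relaxation, the standard 2-approximation gives such a tree of length at most $4c(z)$. Declare these facilities *reached*.

*Segments.* Take the trees $T_h$ above, and mark each unreached $i$ in trees of total weight exactly $y_i$. This requires splitting at most one tree into two copies per facility. Shortcut each tree to a path through its marked facilities, of at most twice its length.

Cut each path greedily into segments, ending a segment $P$ as soon as $t(P)\ge M$ or $c(P)\ge\Gamma/M$. Then $t(P)\le2M$ and $c(P)\le3\Gamma/M$. The *anchor* of $P$ is the vertex of $T_0$ nearest to it, and its price is
$$f(P)=M\Big(c(P)+\min_{i\in P}a(i)\Big)\le4\Gamma.$$
The term $M\min_{i\in P}a(i)$ is at most $\sum_{i\in P}t_ia(i)$ if $P$ ended for the first reason, and at most $Mc(P)$ if it ended for the second. For the last segment of a path it is at most $\Gamma$. Giving each segment the weight of its tree, we get
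$$\sum_P\omega_Pf(P)=O(\Phi).$$
Split segments into copies so that all $\omega_P\le1/12$. Prices and anchors stay fixed from now on.

*First sweep.* We maintain $y_i=\sum_{P\ni i}\omega_P$ for every unreached $i$. To *buy* $P$, add its original path and the edge to its anchor to the network. Its facilities become reached, keep their current values $y_i$, and are deleted from all segments. Buying does not change $y$.

Order the segments by their anchors along a path of length at most $2c(T_0)$. Let them enter a *window* one by one, as in the rounding method of [7]. After each entry, apply the following rules as long as possible.

- Buy and remove a window segment of weight $1/12$.
- Discard a window segment of weight 0.
- If neither rule applies and the window has six segments, change their weights in a nonzero direction that preserves the given forms and $\sum_P\omega_Pf(P)$. Stop when a weight reaches $0$ or $1/12$.

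The direction exists because it must satisfy at most five equations. At the end, buy the at most five segments left in the window.

The window has total weight at most $1/2$. Segments that have not yet entered contribute at most $1/2$ to an unreached facility. So $y\le1$ throughout, and at the end $y$ is supported on reached facilities. The purchases cost at most 12 times the initial value of $\sum_P\omega_Pf(P)$, plus $20\Gamma$. Let $T$ be a spanning tree of the network; then $Mc(T)=O(\Phi)$.

*Transport.* When $P$ enters, move its current mass $\omega_Pt(P)$ to its anchor. This costs at most $2\omega_Pf(P)$. The total mass of the window is always at most $M$, and weight changes preserve it.

When $P$ is bought, the window loses the mass that its segments place on the facilities of $P$. Deliver this mass from the anchor of $P$, at cost at most $f(P)$. The mass placed on those facilities by segments that have not yet entered never moves.

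It remains to balance the anchors. Consider the first $h$ segments in the order. The mass collected at their anchors, minus the mass delivered from them, equals the window mass just before segment $h+1$ enters, minus at most five later deliveries. Its absolute value is at most $5M$. So balancing along the path costs at most $10Mc(T_0)$.

*Second sweep.* Order the facilities with fractional values along a path of length at most $2c(T)$, and let them enter a window. Whenever it holds five, change their values while preserving the forms until one becomes integral, and remove the integral ones. At most four fractional values remain.

Once a prefix has been processed, at most four of its values can still change. Hence the mass of every prefix changes by at most $4M$, and the transport costs $O(Mc(T))$. ◀

### 4.2 Uniform capacities without violation

**Proof of Theorem 3.** Replacing $M$ by $\max\{M,U\}$ at the outset multiplies OPT by at most $1+U/M$. So assume $M\ge U$. Guess $k=|I^*|$. Find $x\ge0$ and $(y,z)$ satisfying (4) with $F'=F$, together with
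$$\sum_ix_{ij}=1,\qquad L_iy_i\le\sum_jx_{ij}\le Uy_i,\qquad\sum_iy_i=k,$$
$$\sum_i\mu_iy_i+\sum_{i,j}c_{ij}x_{ij}+Mc(z)\le\Gamma.$$
The optimum shows that this system is feasible, and (4) is separated by minimum cuts.

Choose $t_i\in[L_i,U]$ with $t_iy_i=\sum_jx_{ij}$. Apply Lemma 13 to the forms $\sum t_iy_i$, $\sum\mu_iy_i$, $\sum y_i$ and $\sum L_iy_i$. By (3), $\Phi=O(\Gamma)$.

The fractional coordinates of $y'$ sum to an integer $h$. Let $I$ consist of the facilities with $y_i'=1$ and the $h$ fractional ones with the smallest lower bounds. Then $I$ lies on $T$, $\mu(I)\le5\Gamma$, and
$$L(I)\le\sum_iL_iy_i'\le n\le kU=U|I|.\tag{5}$$

Give each $i\in I$ the tentative load $t_i$. This differs from $(t_iy_i')$ in at most four coordinates, so its sum is within $4U$ of $n$. By (5), we can raise or lower loads within their bounds until the sum is $n$. The total change from $(t_iy_i')$ is at most $8U\le8M$. Facilities are within $2\Gamma/M$ of each other, so this costs $O(\Gamma)$. All bounds now hold exactly, and integrality of flows finishes the proof. ◀

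### 4.3 Arbitrary bounds with exact capacities

We use two published results on CFL.

**An, Singh and Svensson [3].** Given a fractional point $(x,y)$, one can find in polynomial time either a violated linear inequality valid for all integral solutions, or a *semi-integral* solution $(\hat x,\hat y)$ of at most 8 times its cost. Semi-integral means:

- $\sum_i\hat x_{ij}=1$ and $\sum_j\hat x_{ij}\le U_i\hat y_i$;
- each $\hat y_i$ equals 1 or is at most $1/2$;
- $\hat x_{ij}\le\hat y_i\hat d_j$ whenever $\hat y_i<1$, where $\hat d_j=\sum_{i:\hat y_i<1}\hat x_{ij}$.

Their construction obtains $\hat y$ from $y$ by thresholding and scaling, and satisfies $\hat y\le8y$ coordinatewise.

**Abrams et al. [1], as used in [3].** Consider splittable demands $e_j$ and capacities $u_i$. Suppose $\sum_i\tilde x_{ij}=1$, $0\le\tilde x_{ij}\le\tilde y_i\le1$ and $\sum_je_j\tilde x_{ij}\le u_i\tilde y_i$. Then one can open facilities integrally and serve all demands with loads at most $2u_i$, at most 18 times the fractional cost.

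▶ **Lemma 14.** *Let $\Gamma'\ge\Gamma$ be given. Consider a CFL instance with clients $D$, in which the open facilities from a set $F_0\subseteq F$ must be joined to $r$ at cost $M$ per unit length. Its other facilities need no connection. If it has a solution of total cost at most $\Gamma'$, we can find one of cost $O(\Gamma')$ that respects all capacities.*

**Proof.** Call $i\in F_0$ *narrow* if $U_i\le M$, and *wide* otherwise. In the assumed solution, apply Lemma 12 with $t_i=M$ to the open wide facilities of load below $M$, and close the empty ones. All open wide facilities but one now have load at least $M$. By (3), linking them costs $O(\Gamma')$. So we add $Ma(i)$ to the opening cost of each wide facility and drop its connection requirement. The optimum remains $O(\Gamma')$.

Run the ellipsoid method on $(x,y,z)$ with this cost bound, constraints (4) for the narrow facilities, and the oracle of [3]. An integral feasible point exists, so the method stops with a semi-integral solution of cost $O(\Gamma')$. Moreover, $(\hat y,8z)$ satisfies (4).

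Open the facilities with $\hat y_i=1$ and keep their assignments. Join the narrow ones among them to $r$ by a Steiner tree of length at most $16c(z)$.

Let $e_j$ be the part of $\hat d_j$ served by facilities that are not narrow. If $e_j<\hat d_j/2$, move this part proportionally to the narrow facilities with $\hat y_i<1$ that serve $j$, and set $e_j=0$. This at most doubles their assignments.

For the clients with $e_j>0$, take $\tilde x_{ij}=\hat x_{ij}/e_j$, $\tilde y_i=2\hat y_i$ and $u_i=U_i/2$ on the unopened facilities that are not narrow. These values satisfy the hypotheses of [1]. So the demands $e_j$ can be served within the capacities $U_i$ at cost $O(\Gamma')$.

Each unopened narrow facility now has load $2\hat y_it_i$ for some $t_i\le U_i\le M$. Apply Lemma 13 to these facilities, with the point $(2\hat y,16z)$ and the forms given by $t$ and $\mu$. By (3), $\Phi=O(\Gamma')$. Open the support of $y'$, with loads $t_iy_i'\le U_i$. Its fractional coordinates add at most $4\Gamma$ to the opening cost. ◀

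**Proof of Theorem 2(i).** Let $m=\min\{M,n\}/q$, $F_0=\{i:L_i\le m\}$ and $F_1=F\setminus F_0$. Add $Ma(i)$ to the opening cost of each $i\in F_1$. Each facility in $I^*\cap F_1$ has load above $m$. So by (3) the optimum solution costs $O(q)\Gamma$ at the new prices.

Lemma 8(a) gives a CFL solution of cost $O(q^5)\Gamma$ whose open facilities in $F_0$ lie on $T^*$. Apply Lemma 14 to this CFL instance, and then Lemma 8(b). Add $T_0$ and link the open facilities of $F_1$. We obtain a connected solution of cost $O(q^6)\Gamma$ that respects all capacities.

It remains to restore the lower bounds in $F_0$. Apply Lemma 12 with $t_i=L_i$ to its underloaded open facilities, and close the empty ones. If there is an exceptional facility $i$, of load $x_i$, fill it to $L_i$ by taking the same fraction of every other load. This fraction is
$$\frac{L_i-x_i}{n-x_i}\le\frac{L_i}{n}\le\frac1q,$$
and the move costs at most $2m\Gamma/M\le2\Gamma$. All capacities still hold, and all loads are at least $(1-4/q)L_i\ge L_i/(1+\varepsilon)$. ◀

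### 4.4 Arbitrary bounds with exact lower bounds

Let $p=\lceil10/\varepsilon\rceil$ and $m=\min\{M,n\}/p^2$. Call a facility *small* if $U_i<m$, and *large* otherwise.

The rooted $k$-Steiner tree problem asks for a cheapest tree containing a root and at least $k$ terminals. It has a $\kappa$-approximation for a constant $\kappa$ [8].

**Algorithm 3: C-LUFL with exact lower bounds.**

**Step 1 (bundles):** Repeat the following while the unbundled small facilities have total capacity at least $m$. Choose a set $B$ of them with $U(B)\ge m$, and a tree $T_B$ containing $B$ and a vertex of $T_0$, so that
$$f(B)=\mu(B)+Mc(T_B)$$
is within a factor $\kappa$ of the minimum. For this, attach $U_i$ co-located terminals to each available $i$ by a single edge of length $\mu_i/M$, take $k=\lceil m\rceil$, and try all roots in $T_0$. Trim $B$ so that $m\le U(B)<2m$, and declare it a *bundle*.

**Step 2 (auxiliary instance):** Form an LUFL instance with clients $D$ and the following facilities.

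- Each large facility has cost $\mu_i+Ma(i)$ and bounds $[L_i,(1+6/p)U_i]$.
- Each bundle $B$ is one facility, placed at one of its members, with cost $f(B)$ and bounds $[0,(1+6/p)U(B)]$.

Split each client into $p$ equal pieces and scale the data to integers. Run Algorithm 2 with accuracy $1/p$, keeping its fractional assignment.

**Step 3 (unbundling):** Put $\beta=1+8/p$. Let $T$ be a spanning tree of the union of $T_0$, the links of the open large facilities, and the trees of the open bundles. Divide each bundle's load among its members in proportion to their capacities. Apply Lemma 12 to these members with $t_i=\beta U_i$. Close the empty ones and the exceptional one, and spread the exceptional load over all open facilities in proportion to their loads.

▶ **Lemma 15.** *The auxiliary instance has a fractional solution of cost $O(p^2)\Gamma$.*

**Proof.** Start from the optimum. Apply Lemma 12 on $T^*$, with $t_i=m$, to the open large facilities of load below $m$. Close the empty ones and the exceptional one, and set the exceptional load aside. The large facilities that remain open satisfy their bounds and have load at least $m$. By (3), their links cost $O(p^2)\Gamma$.

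Arrange the small facilities of $I^*$ on a path of length at most $2c(T^*)$. Cut it into segments with load in $[pm,(p+1)m)$, setting aside a remainder of load below $pm$. For a segment $P$ put
$$f(P)=\mu(P)+Mc(P)+M\min_{i\in P}a(i).$$
By (3), $\sum_Pf(P)=O(p)\Gamma$.

Call a bundle *cheap for $P$* if it meets $P$ and $f(B)\le\kappa f(P)$. As long as the unbundled facilities of $P$ carry load at least $m$, they are a feasible choice in Step 1 of cost at most $f(P)$. So all but at most $m$ units of the load of $P$ lie in bundles cheap for $P$.

This gives amounts $x_{PB}$, supported on cheap pairs, with $\sum_Px_{PB}\le U(B)$. Each row sum is at least a $1-1/p$ fraction of the load of $P$. Among all such matrices with the same row sums, choose one maximizing $\sum_B(\sum_Px_{PB})^2$. Then each $P$ uses at most one bundle that is not full. Otherwise, shifting load from the less loaded of two such bundles to the other would increase the objective.

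Open the used bundles. Those that are not full cost at most $\kappa\sum_Pf(P)$ in total. A full bundle has load at least $m$, so $f(B)\le\kappa\sum_Px_{PB}f(P)/m$. The total opening cost is therefore at most
$$\kappa(p+2)\sum_Pf(P)=O(p^2)\Gamma.$$

Scale each row by at most $1/(1-1/p)$ so that it places the whole load of $P$. This load is at most $M$ and moves a distance of at most $(1+\kappa)f(P)/M$. These moves cost $O(p)\Gamma$ in total.

Less than $(p+1)m\le2n/p$ load was set aside. Spread it over the open facilities in proportion to their loads, at cost $O(\Gamma)$. Altogether the original capacities are exceeded by a factor of at most $1/((1-1/p)(1-2/p))\le1+6/p$. ◀

**Proof of Theorem 2(ii).** After the clients are split, all auxiliary bounds are integers. So Lemma 15 and integrality of flows bound the auxiliary optimum by $O(p^2)\Gamma$. Step 2 thus returns a solution of cost $O(p^{12})\Gamma$. It meets all lower bounds and exceeds the original capacities by a factor of at most $(1+6/p)(1+1/p)\le\beta$.

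Its opening cost, together with $Mc(T_0)$, pays for $Mc(T)$ and for all facilities used in Step 3. Dividing the load of $B$ costs at most $2\beta m\,c(T_B)\le f(B)$. Lemma 12 costs $O(Mc(T))$, and gives every small facility that stays open the load $\beta U_i\ge L_i$.

The exceptional load is below $2m\le2n/p^2$. Spreading it costs $O(\Gamma)$ and decreases no load of an open facility. The final loads therefore lie between $L_i$ and
$$\frac{1+8/p}{1-2/p^2}\,U_i\le(1+10/p)\,U_i\le(1+\varepsilon)U_i.\qquad◀$$

## 5 Conclusion

Theorem 2 leaves a factor $1+\varepsilon$ on one side, and the ratio in Theorem 3 is constant only when $M=\Omega(U)$. We do not know whether C-LUFL with arbitrary bounds has a constant approximation without violation. We have also made no attempt to optimize the powers of $1/\varepsilon$.

## References

1. Z. Abrams, A. Meyerson, K. Munagala, S. Plotkin. The integrality gap of capacitated facility location. Technical Report CMU-CS-02-199, 2002.
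2. S. Ahmadian, C. Swamy. Improved approximation guarantees for lower-bounded facility location. WAOA 2012.
3. H.-C. An, M. Singh, O. Svensson. LP-based algorithms for capacitated facility location. FOCS 2014.
4. A. Arutyunova, M. Schmidt. Achieving anonymity via weak lower bound constraints for k-median and k-means. STACS 2021.
5. J. Bang-Jensen, A. Frank, B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.* 8, 1995.
6. M. Bansal, N. Garg, N. Gupta. A 5-approximation for capacitated facility location. ESA 2012.
7. I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41, 1981.
8. F. Chudak, T. Roughgarden, D. Williamson. Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. *Math. Program.* 100, 2004.
9. R. Dabas, N. Gupta. Locating charging stations: connected, capacitated and prize-collecting. arXiv:2202.06262.
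10. G. Demirci, S. Li. Constant approximation for capacitated k-median with (1+ε)-capacity violation. ICALP 2016.
11. Z. Friggstad, M. Rezapour, M. R. Salavatipour. Approximating connected facility location with lower and upper bounds via LP rounding. SWAT 2016.
12. S. Grover, N. Gupta, R. Dabas. First approximation for uniform lower and upper bounded facility location problem avoiding violation in lower bounds. arXiv:2106.11372.
13. S. Guha, A. Meyerson, K. Munagala. Hierarchical placement and network design problems. FOCS 2000.
14. N. Gupta, S. Grover, R. Dabas. Constant factor approximations for lower and upper bounded clusterings. arXiv:2203.14058.
15. D. Karger, M. Minkoff. Building Steiner trees with incomplete global knowledge. FOCS 2000.
16. S. Li. On facility location with general lower bounds. SODA 2019.
17. N. S. Mendelsohn, A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.* 10, 1958.
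18. I. Post, C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. SODA 2015.
19. Z. Svitkina. Lower-bounded facility location. *ACM Trans. Algorithms* 6, 2010.
20. C. Swamy, A. Kumar. Primal-dual algorithms for connected facility location problems. *Algorithmica* 40, 2004.

## A Missing Proofs

**Proof of Lemma 5.** Besides the assignment, we maintain *loans* $\ell_{ij}\ge0$. A loan costs $c_{ij}\ell_{ij}$ and does not affect the assignment of $j$. We keep two invariants: each client lends at most $\theta$ in total, and each processed open facility has load plus loans equal to $x_i'$.

Process the facilities $i\in I'$ with $x_i<L_i$ in any order. Let $h_j$ be the minimum of $g_{ij}$ and the amount currently lent by $j$.

- If $\sum_jh_j\le x_i$, take loans $\ell_{ij}\le g_{ij}-h_j$ summing to $L_i-x_i$.
- Otherwise, cancel $x_i$ units of existing loans, at most $h_j$ from each client $j$, and close $i$. Replace each cancelled unit of $\ell_{i'j}$ by a unit of the load of $i$, routed from $i$ through $j$ to $i'$.

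Both invariants are preserved. In the second case, the cancelled loan pays for the leg from $j$ to $i'$. So in either case the cost of the assignment plus the loans grows by at most $\sum_jc_{ij}g_{ij}$.

At the end, add the loans to the assignment. Each open facility has load $x_i'$, and each client is assigned to an extent between 1 and $1+\theta$. Scale each client back to 1. ◀

**Proof of Lemma 6.** We use induction on $k$ and write $\rho=\rho_k$. Every candidate $Y$ of level $k$ has diameter at most $\rho$ and satisfies $d(N(Y,\rho/2))\ge s(Y)$.

*(i)* Let $Y_0$ be a part of $X$ of least size. Every point of $X$ has at least $s(Y_0)$ clients within distance $3\rho/2$. Also, $X$ is connected by steps of length at most $\rho$.

Suppose some point of $X$ is at distance at least $4q\rho$ from $Y_0$. Then for each $t=0,\dots,q$ there is a point of $X$ whose distance from $Y_0$ lies in $[4t\rho,(4t+1)\rho)$. The balls of radius $3\rho/2$ around these points are disjoint and lie in $N(Y_0,\lambda\rho)$. They hold at least $(q+1)s(Y_0)$ clients, so $Y_0$ would have died in Step 2. This is a contradiction.

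Hence $X$ has diameter at most $(8q+1)\rho$, and $R(X)$ has diameter at most $\lambda\rho$. For every part $Y$ we also get $N(X,2\rho)\subseteq N(Y,\lambda\rho)$, and the latter set holds at most $q\,s(Y)$ clients. The remaining claims follow from the definitions.

*(ii)* A dead node has the set and size of a candidate, and sizes never decrease from a part to its node. For $i\in X$ we have $N(X,\rho_{k+1})\subseteq N(i,2\rho_{k+1})$, so Step 2 gives the last claim.

*(iii)* The children of a live node have disjoint regions inside its region. A dead node has at most one child, of the same size. So the descendants of $X$ on any one level have total size at most $s(X)$, and their weights sum to at most $w(X)\sum_{l\ge1}\lambda^{-l}\le w(X)$. Finally, $s(X)\le q\,s(Y)$ for each child $Y$, which gives $w(X)\le q\lambda\,w(Y)$. ◀
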